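# The least spectral mass of a continuation of an isotropic Gaussian random field on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random field on the sphere $\mathbb S^2$ can be simulated with plane waves once it is continued to a harmonizable field on $\mathbb R^3$. For the isotropic Gaussian field with covariance $P_n(\cos\theta)$, we prove that the least total variation of the spectral measure, over all such continuations, is $\frac{2}{9\pi^2}n\log^2 n+O(n\log n)$. We construct a continuation that achieves this value. It lowers the bias constant of the turning bands method of Emery, Furrer and Porcu from order $n^2$ to order $n\log^2n$, which is optimal among schemes of that form. We also continue untruncated fields whose Schoenberg coefficients satisfy $\sum a_n n\log^2 n<\infty$, and show that the weight in this condition cannot be lowered.

**Keywords:** Harmonizable fields; Legendre polynomials; Spectral measures; Spheres; Turning bands

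## 1. Introduction

Isotropic random fields on the sphere are standard models in geostatistics and cosmology (Marinucci and Peccati, 2011). They are often simulated from their harmonic expansions (Lang and Schwab, 2015; Emery and Porcu, 2019). In Euclidean spaces, a common choice is instead to add up plane waves, as in the spectral version of the turning bands method (Matheron, 1973).

Emery et al. (2019) brought plane waves to the sphere. They continue the component of degree $n$ to $\mathbb R^3$ by multiplying it by a radial profile, and their Theorem 2.1 gives the nonstationary spectral density of the continuation. A sum of $K$ waves drawn from this density has a covariance bias of about $2n^2/K$, after the profile has been tuned within a parametric family. The degrees are treated one at a time, up to a truncation order.

Later work removed the bias by giving up plane waves. Lantuéjoul et al. (2019) and Alegría et al. (2020) use Legendre waves with random poles, which reproduce the covariance exactly. See Bourguin et al. (2022) and Greco and Marinucci (2026) for further developments. Plane wave representations of kernels on spheres have been studied through stationary measures, either positive (Pennington et al., 2015) or signed (Liu et al., 2020). Galante et al. (2024) study the size of plane wave densities of spherical waves at a fixed wavenumber. To our knowledge, none of these works determines how small the spectral measure of a continuation can be. As we show, its total variation, or *mass*, is a lower bound for the bias constant.

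We solve this problem to leading order, including the constant. The argument runs as follows:

- A Legendre wave of degree $n$ is written on the sphere as a superposition of plane waves with total weight $(\log n)/(3\pi)+O(1)$.
- Randomizing its pole, an idea we take from Lantuéjoul et al. (2019) and Alegría et al. (2020), gives a continuation of mass at most $\frac{2}{9\pi^2}n\log^2n+O(n\log n)$.
- A matching lower bound is proved for every continuation, isotropic or not. It relies on the positive semi-definiteness of the spectral measure.

For comparison, the continuation recommended by Emery et al. (2019) has mass of order $n^{3/2}$, and we show that no radial profile can go below order $n^{7/6}$.

Section 2 defines continuations and states the results. Section 3 derives the simulation algorithm and its bias. Section 4 is a short discussion, and Appendix A contains the proofs of the results of Section 2.

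## 2. Isotropic fields and their harmonizable continuations

### 2.1. Fields on the sphere

Let $\sigma$ be the uniform probability measure on $\mathbb S^2$ and let $\mathbf e=(0,0,1)$. We consider a centered real Gaussian field $Z$ on $\mathbb S^2$ with unit variance, whose covariance is a continuous function of the great circle distance $\theta$. By Schoenberg (1942), this covariance is

$$C(\theta)=\sum_{n\ge0}a_nP_n(\cos\theta),\qquad a_n\ge0,\quad \sum_n a_n=1, \tag{2.1}$$

where $P_n$ is the Legendre polynomial of degree $n$. We write $Z^{(n)}$ for the field with covariance $P_n(\cos\theta)$.

A *continuation* of $Z$ is a centered real field $Y$ on $\mathbb R^3$ that agrees with $Z$ on $\mathbb S^2$ and is harmonizable (Yaglom, 1987). This means that

$$\operatorname{cov}\big(Y(s),Y(s')\big)=\iint e^{i\langle s,\omega\rangle-i\langle s',\omega'\rangle}\,F(d\omega,d\omega'),\qquad s,s'\in\mathbb R^3, \tag{2.2}$$

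for a complex measure $F$ of finite total variation $\|F\|$. We call $F$ the spectral measure of $Y$ and $\|F\|$ its mass. The probability space may be enlarged, so only the law of the restriction of $Y$ to $\mathbb S^2$ matters. Let $M_n$ be the infimum of $\|F\|$ over all continuations of $Z^{(n)}$.

### 2.2. An optimal continuation of $Z^{(n)}$

Suppose that $\mu_n$ is a finite complex measure on $\mathbb R^3$, invariant under rotations about $\mathbf e$, whose transform $\widehat\mu_n(s)=\int e^{i\langle s,\omega\rangle}\mu_n(d\omega)$ is real and satisfies

$$\widehat\mu_n(s)=P_n(\langle s,\mathbf e\rangle),\qquad s\in\mathbb S^2. \tag{2.3}$$

Let $\mu_{n,u}$ be its image under a rotation taking $\mathbf e$ to $u$, and let $\mathcal W$ be a Gaussian white noise with control measure $\sigma$. Put

$$Y^{(n)}(s)=\sqrt{2n+1}\int_{\mathbb S^2}\widehat\mu_{n,u}(s)\,\mathcal W(du),\qquad F_n=(2n+1)\int_{\mathbb S^2}\mu_{n,u}\otimes\overline{\mu_{n,u}}\;\sigma(du). \tag{2.4}$$

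We have $(2n+1)\int P_n(\langle s,u\rangle)P_n(\langle s',u\rangle)\sigma(du)=P_n(\langle s,s'\rangle)$. Hence $Y^{(n)}$ is a Gaussian continuation of $Z^{(n)}$, with spectral measure $F_n$ and $\|F_n\|\le(2n+1)\|\mu_n\|^2$.

To describe our choice of $\mu_n$, put $\nu=n+\frac12$ and, for $r\ge\nu$,

$$\theta_r=\arcsin(\nu/r),\qquad \varphi(r)=\sqrt{r^2-\nu^2}-\nu\arccos(\nu/r)-\pi/4 .$$

Then $\varphi'(r)=\cos\theta_r$. For integers $m\ge0$, let $r_m$ solve $\varphi(r_m)=m\pi$.

Fix a smooth nonincreasing function $\eta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\delta$ be the power of $2$ in $[\nu^{-1/3},2\nu^{-1/3})$, and let $\zeta(\theta)=\eta(8\theta)-\eta(2\theta/\delta)$. For $n$ so large that $\delta\le1/8$, define the finite sum

$$S_n(t)=\sum_{m\ge0}\frac{(-1)^m\,\zeta(\theta_{r_m})}{r_m\cos^{3/2}\theta_{r_m}}\,\cos\Big(r_mt-\frac{n\pi}2\Big). \tag{2.5}$$

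**Theorem 2.1.** *There is an absolute constant $c$ such that the following hold for $n\ge2$.*

*(i) The measure $\mu_n$ can be chosen with $\|\mu_n\|\le(\log n)/(3\pi)+c$. For large $n$, it differs by a measure of total variation at most $c$ from the atomic measure whose transform is $S_n(\langle s,\mathbf e\rangle)$.*

*(ii) Every continuation of $Z^{(n)}$ has mass at least $\frac{2}{9\pi^2}n\log^2n-c\,n\log n$.*

*Consequently,*

$$M_n=\frac{2}{9\pi^2}\,n\log^2n+O(n\log n),$$

*and the continuation (2.4) attains this value up to the error term.*

If a spectral density is wanted, multiply $Y^{(n)}(s)$ by $\exp(-(|s|^2-1)/n)$. This convolves $F_n$ with a Gaussian density and multiplies the mass by at most $e^{2/n}$, which does not affect the asymptotics.

The continuations of Emery et al. (2019) have the form $R(|s|)Z^{(n)}(s/|s|)$, with $R(\rho)=\rho^Ne^{-\lambda(\rho^2-1)}$. For their choice $N=n$, $\lambda=n/2$, the spectral density is $V_nP_n(\cos\alpha)g(\omega)g(\omega')$. Here $\alpha$ is the angle between $\omega$ and $\omega'$, $g$ is a radial probability density, and

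$$V_n=\frac{4e^{n}\,\Gamma^2((n+3)/2)}{\pi(n/2)^n}\sim2n^2 . \tag{2.6}$$

Since $\int_{-1}^1|P_n|\asymp n^{-1/2}$, the mass is of order $n^{3/2}$. Changing the profile cannot close the gap with Theorem 2.1.

**Proposition 2.2.** *For $n\ge1$, every continuation of the form $R(|s|)Z^{(n)}(s/|s|)$, with $R$ deterministic, has mass at least $c'n^{7/6}$, where $c'>0$ is absolute.*

### 2.3. Continuation of the whole field

From now on, $\mu_n$ is the measure of Theorem 2.1 for $n\ge2$, and any admissible measure for $n=0,1$.

**Theorem 2.3.** *Let $Z$ have covariance (2.1).*

*(i) If $\sum_{n\ge2} a_nn\log^2n<\infty$, then $Z$ has a Gaussian continuation with spectral measure $\sum_n a_nF_n$.*

*(ii) If $w_n>0$ and $\liminf w_n/(n\log^2n)=0$, there is a covariance (2.1) with $\sum a_nw_n<\infty$ for which $Z$ has no continuation.*

*(iii) Suppose that $a_n>0$ for all $n$ and that $a_n=c\,n^{-1-\kappa}(1+O(1/n))$, where $c,\kappa>0$ may depend on the parity of $n$. Then $Z$ has a Gaussian continuation.*

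Part (iii) covers the spectral Matérn models of Guinness and Fuentes (2016), however rough they are. It also shows that the condition in (i), although sharp as a weighted summability condition, is not necessary for each individual covariance.

## 3. Simulation with plane waves

Let $F$ be the spectral measure of a continuation of $Z$, and let $K$ be a positive integer. The following scheme contains that of Emery et al. (2019). Its ingredients are:

1. A probability measure $\gamma$ on $\mathbb R^3$ and a positive semi-definite kernel $S$, both possibly random, such that $\mathbb E[S\cdot\gamma\otimes\gamma]=F$.
2. Frequencies $\omega_1,\dots,\omega_K$ that are independent with law $\gamma$, given $(\gamma,S)$.
3. Complex amplitudes $B_k$ such that, given the above, $\mathbb E B_k\overline{B_l}=S(\omega_k,\omega_l)$.
4. An independent phase $\xi$, uniform on $[0,2\pi]$.

The simulated field is

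$$Y_{\rm sim}(s)=\frac{\sqrt2}{K}\operatorname{Re}\sum_{k=1}^KB_k\,e^{i(\langle\omega_k,s\rangle+\xi)}. \tag{3.1}$$

### 3.1. Moments and bias

Define the *bias constant* $V=\mathbb E\int S(\omega,\omega)\gamma(d\omega)$, and assume that it is finite. The field (3.1) is centered. Averaging over $\xi$ and separating the terms $k\ne l$ from the terms $k=l$, we find that its covariance on the sphere is

$$\widetilde C(s,s')=\Big(1-\frac1K\Big)C(\theta)+\frac1K\,\mathbb E\int S(\omega,\omega)\cos\langle\omega,s-s'\rangle\,\gamma(d\omega).$$

Taking $s=s'$ for the lower bound, we obtain

$$\frac{V-1}K\le\sup_{s,s'\in\mathbb S^2}|\widetilde C(s,s')-C(\theta)|\le\frac{V+1}K. \tag{3.2}$$

Moreover, $|S(\omega,\omega')|\le\frac12\{S(\omega,\omega)+S(\omega',\omega')\}$, so that

$$V\ge\mathbb E\iint|S|\,d\gamma\,d\gamma\ge\|F\|. \tag{3.3}$$

The method of Emery et al. (2019) for $Z^{(n)}$ has $V=V_n\sim2n^2$.

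### 3.2. An optimal implementation

Assume that $\sum_{n\ge2} a_nn\log^2n<\infty$, and put $V^*=\sum_n a_n(2n+1)\|\mu_n\|^2$. Proceed as follows:

1. Draw a degree $n$ with probability $a_n(2n+1)\|\mu_n\|^2/V^*$, and an independent pole $u$ with law $\sigma$.
2. Write $\mu_{n,u}=\|\mu_n\|e^{i\beta}\gamma$, with $\beta$ a real function and $\gamma$ a probability measure. Draw $\omega_1,\dots,\omega_K$ independently from $\gamma$.
3. Return
$$Y_{\rm sim}(s)=\frac{\sqrt{2V^*}}K\sum_{k=1}^K\cos\big(\langle\omega_k,s\rangle+\beta(\omega_k)+\xi\big).$$

This is (3.1) with $S(\omega,\omega')=V^*e^{i\beta(\omega)-i\beta(\omega')}$. Thus $F=\sum a_nF_n$ and $V=V^*$. Combining (3.2), (3.3) and Theorem 2.1 gives the following.

**Corollary 3.1.** *Under the assumption above, the algorithm has covariance error at most $(V^*+1)/K$, with no truncation of (2.1). For $Z^{(n)}$, the infimum of the bias constant over all continuations and all schemes (3.1) is $\frac{2}{9\pi^2}n\log^2n+O(n\log n)$. The algorithm attains it up to the error term.*

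The kernel $S$ has rank one, so no $K\times K$ matrix has to be factorized. Also $|Y_{\rm sim}|\le\sqrt{2V^*}$, so the central limit theorem applies to normalized sums of independent copies.

## 4. Discussion

The constant in Theorem 2.1 has a geometric origin. Each dyadic range of colatitudes between $n^{-1/3}$ and $1$ contributes $(\log2)/\pi$ to $\|\mu_n\|$, through waves that travel along the polar axis. The two polar caps of radius $n^{-1/3}$ cost only $O(1)$, because waves tangent to the sphere can be used there.

The optimality in Corollary 3.1 concerns the schemes (3.1). When only values on the sphere are needed, Legendre waves remain an unbiased alternative. Our results are asymptotic in $n$, and we have not evaluated the constant $c$. The part of $\mu_n$ not given by (2.5) consists of Fourier transforms of explicit functions, which would have to be tabulated in practice. We do not treat spheres of higher dimension.

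## Appendix A. Proofs

### A.1. Preliminaries

Throughout, $n$ is large unless stated otherwise, and the implied constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$. A *scale* is a power of two $\tau\in[\nu^{-1/3},1/8]$. Put $\psi(x)=\eta(x)-\eta(2x)$. This function is nonnegative and supported in $[1/2,2]$. It satisfies $\int\psi(x)\,dx/x=\log2$, and $\sum_\tau\psi(\theta/\tau)=\zeta(\theta)\le1$, where the sum is over all scales.

We use Laplace's integral and the Laplace–Stieltjes estimate (Szegő, 1975, Sections 4.8 and 8.21):

$$P_n(\cos\theta)=\frac1{2\pi}\int_0^{2\pi}(\cos\theta+i\sin\theta\cos\vartheta)^n\,d\vartheta, \tag{A.1}$$

$$P_n(\cos\theta)=\sqrt{\frac2{\pi\nu\sin\theta}}\cos\Big(\nu\theta-\frac\pi4\Big)+O\big((\nu\sin\theta)^{-3/2}\big),\qquad0<\theta<\pi. \tag{A.2}$$

In particular, $|P_n(\cos\theta)|\lesssim(\nu\sin\theta)^{-1/2}$.

**Lemma A.1.** *Let $\tau$ be a scale. Let $B$ be smooth and supported in $[\tau/2,2\tau]$, with $|B^{(j)}|\le c_j\tau^{-j}$ for all $j$. For $r\ge0$,*

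$$\int B(\theta)\cos\Big(\nu\theta-\frac\pi4\Big)e^{ir\cos\theta}d\theta=i^ne^{i\varphi(r)}B(\theta_r)\sqrt{\frac\pi{2r\cos\theta_r}}+O\Big(\frac{\tau(\nu\tau)^{-3/2}}{(1+r\tau/\nu)^2}\Big),$$

*where the main term is read as zero for $r\le\nu$.*

*Proof.* Put $\theta=\tau x$, $\rho=r\tau/\nu$ and $q(x)=(1-\cos\tau x)/\tau^2$. Splitting the cosine gives two integrals whose phases are, up to constants, $\nu\tau(\pm x-\rho q(x))$. The functions $q$ are bounded in $C^\infty[0,5]$. We have $q''\ge\cos(5/8)$ on $[0,5]$, and $0.49\le q'\le2$ on $[1/2,2]$.

For the minus sign, and for the plus sign when $\rho\notin[1/4,4]$, we have $|\pm1-\rho q'|\gtrsim1+\rho$ on the support. Two integrations by parts then give the error term. The main term vanishes when $\rho\notin[1/4,4]$.

In the remaining case, $x=\theta_r/\tau$ is the only critical point in $[0,5]$, and it is uniformly nondegenerate. The stationary phase formula (Hörmander, 1990, Theorem 7.7.5) gives the result, since $\nu\theta_r+r\cos\theta_r-\pi/2=\varphi(r)+n\pi/2$. ∎

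### A.2. Proof of Theorem 2.1(i)

If $f$ is the Fourier transform of a finite measure, let $\|f\|_A$ be the total variation of that measure. This norm is submultiplicative. It is invariant under invertible linear changes of variables and under multiplication by plane waves. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|f\|_A\lesssim(\|f\|_2\|f'\|_2)^{1/2}\ \text{ on }\mathbb R,\qquad\|f\|_A\lesssim\|f\|_{H^2}\ \text{ on }\mathbb R^2. \tag{A.3}$$

Call a function on $\mathbb S^2$ *negligible* if it has an extension to $\mathbb R^3$ of $A$-norm $O(1)$. With $t=s_3=\cos\theta$, we show that $P_n(t)-S_n(t)$ is negligible and that $\|S_n\|_A\le(\log n)/(3\pi)+O(1)$.

This suffices. Taking the real part of an extension and averaging it over rotations about $\mathbf e$ do not increase its norm, and they leave $S_n$ unchanged. For each of the finitely many small $n$, multiply $P_n(t)$ by a smooth cutoff equal to $1$ on $[-1,1]$.

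We split $P_n$ with the cutoffs $\eta(2\theta/\delta)$ and $\zeta(\theta)$, their mirror images under $\theta\mapsto\pi-\theta$, and the remaining equatorial cutoff.

*Step 1: the equator.* We have $\int_{-1}^1P_n^2=1/\nu$ and $\int_{-1}^1(1-t^2)P_n'^2=n(n+1)/\nu$. The equatorial cutoff is fixed and supported inside $(-1,1)$. By (A.3), the equatorial part is negligible.

*Step 2: the caps.* Let $y=(s_1,s_2)$, so that $\theta=\arcsin|y|$ on the northern hemisphere. By (A.1), the function $\eta(2\theta/\delta)P_n(\cos\theta)$ is there the average over rotations of $e^{iny_1}G(y)$, where

$$G(y)=\eta\Big(\frac{2\arcsin|y|}\delta\Big)e^{nv(y)},\qquad v(y)=\log\big(\sqrt{1-|y|^2}+iy_1\big)-iy_1 .$$

The function $v$ is analytic and even in $y_2$, and $v(y_1,0)=i(\arcsin y_1-y_1)$. Hence $v=y_1^3v_1(y_1)+y_2^2v_2(y)$ with $v_1,v_2$ smooth. Also $\operatorname{Re}v=\frac12\log(1-y_2^2)\le-y_2^2/2$.

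In the variables $z=(n^{1/3}y_1,n^{1/2}y_2)$, it follows that $G$ and its derivatives of order at most two are $O((1+z_2^2)^2e^{-z_2^2/2})$. They vanish for $|z_1|>2$. By (A.3), $\|G\|_A\lesssim1$.

To isolate the northern cap, multiply by a fixed smooth compactly supported function of $s_3$ that equals $1$ on $[1/2,1]$ and $0$ on $[-1,0]$. The northern cap is thus negligible, and so is the southern cap by symmetry.

*Step 3: the intermediate zones.* Let $T(t)$ be $\zeta(\theta)$ times the main term of (A.2). Then $\zeta P_n-T=\sum_\tau E_\tau$, where $E_\tau$ is $\psi(\theta/\tau)$ times the remainder in (A.2).

As a function of $t$, $E_\tau$ is supported in an interval of length $O(\tau^2)$ and is $O((\nu\tau)^{-3/2})$. Its derivative is $O(\nu/\tau)$, by Bernstein's inequality $|\frac d{d\theta}P_n(\cos\theta)|\le n$. So (A.3) gives $\|E_\tau\|_A\lesssim(\nu\tau)^{-1/4}$, and the sum over scales is $O(1)$.

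Put $w(r)=\zeta(\theta_r)/(r\sqrt{\cos\theta_r})$. This function is supported in $[4\nu,3\nu^{4/3}]$. Applying Lemma A.1 at each scale gives, for $r\ge0$,

$$\int T(t)e^{irt}dt=i^ne^{i\varphi(r)}w(r)+O\Big(\sum_\tau\nu^{-2}(1+r\tau/\nu)^{-2}\Big).$$

The integral of the error over $r\ge0$ is $O(\sum_\tau(\nu\tau)^{-1})=O(1)$. By Fourier inversion, $T(t)$ therefore equals $\frac1\pi\int w(r)\cos(rt-n\pi/2-\varphi(r))\,dr$, up to a function of $A$-norm $O(1)$. Adding the southern part $(-1)^nT(-t)$, we conclude that $P_n-I$ is negligible, where

$$I(t)=\frac2\pi\int w(r)\cos\varphi(r)\,\cos\Big(rt-\frac{n\pi}2\Big)dr .$$

*Step 4: sampling at the extrema of $\cos\varphi$.* Poisson summation in the variable $\varphi$ gives

$$S_n(t)=\frac1\pi\sum_{l\text{ odd}}\int w(r)\cos\Big(rt-\frac{n\pi}2\Big)e^{il\varphi(r)}dr .$$

The terms $l=\pm1$ add up to $I(t)$. For $|l|\ge3$ and $|t|\le2$, we have on the support of $w$

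$$|l\varphi'\pm t|\ge|l|\cos(1/4)-2\ge|l|/4,\qquad|w^{(j)}|\lesssim r^{-1-j},\qquad|\varphi^{(j+1)}|\lesssim r^{-j}.$$

After two integrations by parts, the $l$th term and its derivative in $t$ are $O(l^{-2}\nu^{-1})$. Thus $S_n-I$ is bounded in $C^1[-2,2]$. After multiplication by a fixed cutoff, (A.3) shows that it is negligible.

Finally, $r_{m+1}-r_m\ge\pi$ because $\varphi'\le1$. Hence

$$\|S_n\|_A\le\sum_{4\nu\le r_m\le3\nu^{4/3}}\frac{1+O(\nu^2/r_m^2)}{r_m}\le\frac{\log n}{3\pi}+O(1).\qquad∎$$

### A.3. Forms attached to a spectral measure

Let $F$ be the spectral measure of any continuation of $Z$. Put $M=\|F\|$, and note that $M\ge1$ since $Z$ has unit variance.

By (2.2), $\iint f(\omega)\overline{f(\omega')}\,dF\ge0$ for trigonometric polynomials $f$. These are dense in $L^2$ of the sum of the marginals of $|F|$, so the inequality extends to all bounded Borel $f$. In particular, $F$ is Hermitian.

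Write $r=|\omega|$ and $r'=|\omega'|$, and let $\alpha$ be the angle between $\omega$ and $\omega'$. The zero vector is given a fixed direction. For bounded Borel functions $f_1,f_2$ on $[0,\infty)$, set

$$Q_k(f_1,f_2)=\iint f_1(r)\overline{f_2(r')}\,P_k(\cos\alpha)\,dF .$$

By the addition theorem, $Q_k$ is a positive semi-definite form. Clearly $Q_k(f,f)\le M\|f\|_\infty^2$.

Let $j_k$ be the spherical Bessel function, and put $e_k(r)=i^kj_k(r)=\frac12\int_{-1}^1P_k(t)e^{irt}dt$. Then

$$e^{irt}=\sum_k(2k+1)e_k(r)P_k(t),\qquad\sum_k(2k+1)|e_k(r)|^2=1. \tag{A.4}$$

Integrating (2.2) against $P_k(\langle s,s'\rangle)$ over $\mathbb S^2\times\mathbb S^2$ yields

$$Q_k(e_k,e_k)=\frac{a_k}{2k+1}. \tag{A.5}$$

The bound $|J_\nu(r)|\le0.79\,r^{-1/3}$ of Landau (2000) for $r\ge n/2$, together with $|j_n(r)|\le r^n/(2n+1)!!$ for $r\le n/2$, gives

$$\|e_n\|_\infty\lesssim n^{-5/6}. \tag{A.6}$$

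We abbreviate $Q=Q_n$, $\|f\|_Q=Q(f,f)^{1/2}$ and $b=(2n+1)e_n$. Thus $Q(b,b)=(2n+1)a_n$. The next lemma replaces $b$ by a function that is bounded uniformly in $n$.

**Lemma A.2.** *If $a_{n-2}=a_{n+2}=0$, there is a function $\tilde b$ with $\|\tilde b\|_\infty\lesssim1$ and $\|\tilde b-b\|_Q\lesssim n^{-1/12}\sqrt M$.*

*Proof.* The three-term recurrence gives $t^2P_n=d_+P_{n+2}+d_0P_n+d_-P_{n-2}$, with $d_\pm\to1/4$ and $d_0\to1/2$. Define

$$\tilde b=-\frac{2n+1}{d_0}e_n''=b+\frac{2n+1}{d_0}(d_+e_{n+2}+d_-e_{n-2}).$$

We first show that $|j_n''|\lesssim1/n$. For $r\le n/2$, the functions $j_n$ and $j_{n\pm2}$ are exponentially small, so assume $r\ge n/2$.

The function $y=rj_n$ solves $y''+qy=0$, with $q=1-n(n+1)/r^2$. Since $q$ increases, $y'^2+qy^2$ increases from $0$ at $r=0$ to $1$ at infinity. Where $q\ge0$, this gives $qy^2\le1$ and $|y'|\le1$. Where $q<0$, the function $y$ is positive, increasing and convex, so $|q|y^2\le y'^2\le1$. Hence $|qy|\le\sqrt{|q|}\le3$ for $r\ge n/2$. As $j_n''=-(2j_n'+qy)/r$ and $|j_n'|\le1$, the claim follows.

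Next, $|P_{n\pm2}-P_n|\lesssim n^{-1/2}$ on $[-1,1]$. By parity we may assume $\theta\le\pi/2$. For $\theta\le n^{-1/2}$, (A.1) bounds the difference by $2\theta$. For larger $\theta$, (A.2) bounds it by $O(\theta(n\theta)^{-1/2}+(n\theta)^{-3/2})$.

By (A.5), $Q_{n\pm2}(e_{n\pm2},e_{n\pm2})=0$. Therefore, using (A.6),

$$\|e_{n\pm2}\|_Q^2=(Q_n-Q_{n\pm2})(e_{n\pm2},e_{n\pm2})\lesssim n^{-5/3-1/2}M .$$

Multiplying by $n^2$ proves the lemma. ∎

### A.4. Test functions

For a scale $\tau$, define $p_\tau$ on $[-1,1]$ by $p_\tau(-t)=(-1)^np_\tau(t)$ and

$$p_\tau(\cos\theta)=\sqrt{\frac{2\nu}\pi}\;\psi(\theta/\tau)\,\frac{\cos^{1/2}\theta}{\sin^{3/2}\theta}\,\cos\Big(\nu\theta-\frac\pi4\Big),\qquad0\le\theta\le\frac\pi2 .$$

For a nonempty set $\mathcal T$ of scales, expand $p=\sum_{\tau\in\mathcal T}p_\tau=\sum_k(2k+1)c_kP_k$, and put

$$L=c_n,\qquad H(r,\alpha)=\sum_k(2k+1)c_ke_k(r)P_k(\cos\alpha),$$

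$$h(r)=H(r,0),\qquad D(r,\alpha)=H(r,\alpha)-h(r)P_n(\cos\alpha).$$

**Lemma A.3.** *Let $\Lambda=\nu(\min\mathcal T)^3$. Uniformly in $\mathcal T$, $r\ge0$ and $\alpha\in[0,\pi]$:*

*(a) $L=\frac{\log2}\pi\,\#\mathcal T+O(1)$.*

*(b) $|h(r)|\le\sum_{\tau\in\mathcal T}\psi(\theta_r/\tau)+O(n^{-2/3})$, where the sum is zero for $r\le\nu$.*

*(c) $\big(\sum_k(2k+1)c_k^2\,[k(k+1)-n(n+1)]^2\big)^{1/2}\lesssim\nu^2\Lambda^{-1/2}$.*

*(d) $|D(r,\alpha)|\lesssim\Lambda^{-1/10}\min(1,\nu^2\sin^2\alpha)$.*

*Proof.* We treat a single scale $\tau$, so that $\Lambda=\nu\tau^3\ge1$. The general case follows by summing geometric series.

(a) By (A.2) and an integration by parts,

$$L=\int_0^{\pi/2}p_\tau P_n\sin\theta\,d\theta=\frac1\pi\int\psi(\theta/\tau)\frac{\cos^{1/2}\theta}{\sin\theta}\,d\theta+O\Big(\frac1{\nu\tau}\Big)=\frac{\log2}\pi+O\Big(\tau^2+\frac1{\nu\tau}\Big).$$

(b) Lemma A.1 gives $\int_0^1p_\tau(t)e^{irt}dt=i^ne^{i\varphi(r)}\psi(\theta_r/\tau)+O((\nu\tau)^{-1})$. By parity,

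$$h(r)=i^n\psi(\theta_r/\tau)\cos\varphi(r)+O((\nu\tau)^{-1}).$$

(c) The left side is the $L^2(\sigma)$ norm of $(\Delta+n(n+1))p_\tau$, where $\Delta$ is the spherical Laplacian. Write $p_\tau=v/\sqrt{\sin\theta}$. Then

$$(\Delta+n(n+1))p_\tau=\Big(v''+\nu^2v+\frac v{4\sin^2\theta}\Big)\Big/\sqrt{\sin\theta}.$$

On $[0,\pi/2]$ we have $v=\sqrt\nu\,\chi(\theta)\cos(\nu\theta-\pi/4)$ with $|\chi^{(j)}|\lesssim\tau^{-1-j}$. The expression in parentheses is thus $O(\nu^{3/2}\tau^{-2})$, and it is supported in $[\tau/2,2\tau]$. The norm is therefore $O(\nu^{3/2}\tau^{-3/2})$, as claimed.

(d) By parity we may assume $0<\alpha\le\pi/2$. The Christoffel–Darboux formula gives

$$k(P_{k-1}-P_k)=(1-t)\sum_{j<k}(2j+1)P_j,$$

so $|P_{k-1}-P_k|\le k(1-t)$. Hence $|P_k-P_n|(\cos\alpha)\le\frac{\alpha^2}4|k(k+1)-n(n+1)|$. The Cauchy–Schwarz inequality, (A.4) and (c) now give

$$|D|\lesssim(\nu\alpha)^2\Lambda^{-1/2}. \tag{A.7}$$

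We next prove that

$$|H|\lesssim(\nu\alpha)^{-1/2}+\Lambda^{-1/3}. \tag{A.8}$$

By (A.4), $H=\int p_\tau(\langle x,u\rangle)e^{i\langle x,\omega\rangle}\sigma(dx)$, where $|\omega|=r$ and $u$ makes an angle $\alpha$ with $\omega$. In polar coordinates about $u$,

$$H=\frac12\int_0^\pi p_\tau(\cos\theta)\,e^{ir\cos\alpha\cos\theta}J_0(r\sin\alpha\sin\theta)\sin\theta\,d\theta .$$

By parity it suffices to bound the integral over $[\tau/2,2\tau]$. Use the standard decomposition $J_0(z)=\operatorname{Re}(e^{iz}W(z))$, where $|W(z)|+z|W'(z)|\lesssim(1+z)^{-1/2}$. This produces four integrals $\int Ue^{i\Phi}d\theta$, with

$$\Phi=\pm\nu\theta+r\cos(\theta\pm\alpha),\qquad\|U\|_\infty+\|U'\|_1\lesssim(\nu/\tau)^{1/2}(1+r\alpha\tau)^{-1/2}.$$

We apply van der Corput's lemma (Stein, 1993, Chapter VIII, Section 1.2). If $|\Phi^{(j)}|\ge\rho$ on an interval, with $\Phi'$ monotone when $j=1$, then the integral over that interval is $O(\rho^{-1/j}(\|U\|_\infty+\|U'\|_1))$. There are three cases.

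- Suppose $r(2\tau+\alpha)\le\nu/2$. Then $|\Phi'|\ge\nu/2$, and $\Phi'$ has at most two intervals of monotonicity. The integral is $O((\nu\tau)^{-1/2})$, which is $O(\Lambda^{-1/3})$.
- Suppose $r(2\tau+\alpha)>\nu/2$ and $\alpha\le1$. Then $|\Phi''|\ge r\cos(5/4)$. The integral is bounded by a constant times
$$\frac{\nu^{1/2}}{r\tau\alpha^{1/2}}\lesssim\frac{\tau+\alpha}{\tau(\nu\alpha)^{1/2}}\le(\nu\alpha)^{-1/2}+\Lambda^{-1/3}.$$
- Suppose $r(2\tau+\alpha)>\nu/2$ and $\alpha>1$. Then $r\ge\nu/4$. Since $\Phi''^2+\Phi'''^2=r^2$, the range splits into a bounded number of intervals on which $|\Phi''|$ or $|\Phi'''|$ is at least $r/\sqrt2$. The integral is $O((\nu/\tau)^{1/2}(r\tau)^{-1/2}r^{-1/3})=O(\Lambda^{-1/3})$.

This proves (A.8). By (b) and (A.2), the same bound holds for $D$. Using (A.7) when $\nu\alpha\le\Lambda^{1/5}$, and this bound otherwise, gives (d). ∎

### A.5. Proof of Theorem 2.1(ii)

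Put $\ell=\log n$. Let $\delta_1$ be the smallest scale with $\nu\delta_1^3\ge\ell^{40}$. Let $L_1,H_1,h_1,D_1$ correspond to the set of all scales $\tau\ge\delta_1$. By Lemma A.3,

$$L_1=\frac\ell{3\pi}+O(\log\ell),\qquad\|h_1\|_\infty\le1+O(n^{-2/3}),\qquad\|D_1\|_\infty\lesssim\ell^{-4}.$$

*Step 1: the leading term.* In this step we assume only that

$$a_k=0\quad\text{for }0<|k-n|<n/2. \tag{A.9}$$

For any of the test functions of Section A.4 and any bounded Borel $f$, dominated convergence gives

$$\iint H(r,\alpha)\overline{f(r')}\,dF=L\,Q(b,f)+\sum_{k\ne n}(2k+1)c_kQ_k(e_k,f). \tag{A.10}$$

By (A.5) and the Cauchy–Schwarz inequality for $Q_k$,

$$|Q_k(e_k,f)|\le\Big(\frac{a_kM}{2k+1}\Big)^{1/2}\|f\|_\infty .$$

We now use (A.9), $\sum a_k=1$ and Lemma A.3(c). They show that the last sum in (A.10) is $O(\Lambda^{-1/2}\sqrt M\|f\|_\infty)$. This sum vanishes when $a_n=1$. Since $H_1=h_1P_n+D_1$ and $M\ge1$, we obtain

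$$Q(h_1,f)=L_1Q(b,f)+O(M\ell^{-4}\|f\|_\infty). \tag{A.11}$$

Take $f=\tilde b$ from Lemma A.2. That lemma also gives $\|b\|_Q\lesssim\sqrt M$, and we have $\|h_1\|_Q\lesssim\sqrt M$. Replacing $\tilde b$ by $b$ on both sides of (A.11) thus costs $O(M\ell n^{-1/12})$. Hence

$$Q(h_1,b)=L_1(2n+1)a_n+O(M\ell^{-4}). \tag{A.12}$$

On the other hand, $|Q(h_1,b)|\le\|h_1\|_\infty(M(2n+1)a_n)^{1/2}$. So the number $y=L_1((2n+1)a_n/M)^{1/2}$ satisfies $y^2\le\|h_1\|_\infty y+O(\ell^{-3})$, and therefore $y\le1+o(1)$. We have proved that, under (A.9),

$$M\ge\Big(\frac2{9\pi^2}-o(1)\Big)a_n\,n\log^2n, \tag{A.13}$$

where the $o(1)$ depends only on $n$.

*Step 2: the error term.* Now let $a_n=1$. There is $c_*>0$ such that, for large $n$,

$$1-|P_n(\cos\alpha)|\ge c_*\min(1,\nu^2\sin^2\alpha). \tag{A.14}$$

To see this, assume $\alpha\le\pi/2$. By (A.2), $|P_n(\cos\alpha)|\le1/2$ when $\nu\alpha$ exceeds some constant $z_0$. By the Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1), $P_n(\cos(z/\nu))\to J_0(z)$ locally uniformly in $\mathbb C$. Hence $(1-P_n(\cos(z/\nu))^2)/z^2$ converges uniformly on $[0,z_0]$ to the positive function $(1-J_0(z)^2)/z^2$. This proves (A.14).

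Let $\Lambda_0$ be a large constant, and let $\delta_2$ be the smallest scale with $\nu\delta_2^3\ge\Lambda_0$. Let $L_2,H_2,h_2,D_2$ correspond to the scales $\delta_2\le\tau<\delta_1$. By Lemma A.3,

$$L_1+L_2=\frac\ell{3\pi}+O(1),\qquad L_2=O(\log\ell),\qquad|h_1(r)|+|h_2(r)|\le1+O(n^{-2/3}).$$

By Lemma A.3(d) and (A.14), we can fix $\Lambda_0$ so that $2|D_2(r,\alpha)|\le1-|P_n(\cos\alpha)|$ everywhere.

Consider the kernel

$$\Theta=h_1(r)\overline{h_1(r')}P_n(\cos\alpha)+H_2(r,\alpha)\overline{h_1(r')}+h_1(r)\overline{H_2(r',\alpha)} .$$

Substituting $H_2=h_2P_n+D_2$ shows that

$$|\Theta|\le\big(1+O(n^{-2/3})\big)\big(|P_n(\cos\alpha)|+2\sup_r|D_2(r,\alpha)|\big)\le1+O(n^{-2/3}).$$

We integrate $\Theta$ against $F$. By (A.11) and (A.12), the first term gives $(2n+1)L_1^2+O(M\ell^{-3})$. By (A.10) and (A.12), the second gives

$$L_2Q(b,h_1)=(2n+1)L_1L_2+O(M\ell^{-3}).$$

The third gives the complex conjugate of the second, because $F$ is Hermitian. Therefore

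$$M\big(1+O(\ell^{-3})\big)\ge(2n+1)\big((L_1+L_2)^2-L_2^2\big)=\frac2{9\pi^2}n\ell^2+O(n\ell).$$

Enlarging $c$ takes care of small $n$. ∎

### A.6. Proof of Proposition 2.2

Let $\chi_n$ be the character of $SO(3)$ acting on the harmonics of degree $n$. With $dO$ the Haar probability measure, put

$$\Pi G(x)=(2n+1)\int\chi_n(O)\,G(O^{-1}x)\,dO .$$

On each sphere centered at the origin, $\Pi$ is the projection onto degree $n$. Acting on the first variable, it fixes the covariance of the given continuation. By uniqueness of Fourier transforms, $\iint G\,dF=\iint\Pi G\,dF$ for all bounded Borel $G(\omega,\omega')$, where $\Pi$ acts on $\omega$.

Take $G=e_n(r)\overline{e_n(r')}\operatorname{sign}P_n(\cos\alpha)$, and put $I_n=\frac12\int_{-1}^1|P_n|$. Then

$$\Pi G=(2n+1)I_n\,e_n(r)\overline{e_n(r')}P_n(\cos\alpha).$$

By (A.5), $\iint G\,dF=I_n$. Hence $\|F\|\ge I_n/\|e_n\|_\infty^2$. Since $I_n\asymp n^{-1/2}$ by (A.2), the result follows from (A.6). ∎

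### A.7. Proof of Theorem 2.3

(i) Take $Y=\sum_n\sqrt{a_n}\,Y^{(n)}$ with independent terms. The series converges in mean square, since $\sum a_n\|F_n\|<\infty$ by Theorem 2.1.

(ii) Choose degrees $n_j\ge4^j$ such that $n_{j+1}\ge2n_j$ and $w_{n_j}\le4^{-j}n_j\log^2n_j$. Let $a_{n_j}$ be proportional to $2^j/(n_j\log^2n_j)$, and let all other coefficients vanish. Then $\sum a_nw_n<\infty$, and (A.9) holds at every $n_j$. By (A.13), a continuation would have mass at least a constant times $2^j$ for all large $j$, which is impossible.

(iii) Fix a parity, with its constants $c$ and $\kappa$. For $z>0$, the Weber–Schafheitlin integral (Gradshteyn and Ryzhik, 2007, formula 6.574.2) gives

$$(2n+1)\int_0^\infty j_n(r)^2r^{-z}dr=k_z\,\nu\,\frac{\Gamma(\nu-z/2)}{\Gamma(\nu+1+z/2)}=k_z\nu^{-z}\big(1+O(1/\nu)\big)$$

for $2\nu>z$, with a constant $k_z>0$.

For $R>0$, let $X_R$ be the stationary isotropic Gaussian field on $\mathbb R^3$ whose spectral measure has radial density

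$$f_R(r)=\frac c{k_{1+\kappa}}\,r^{-1-\kappa}(1-R/r)_+ .$$

By (A.4), its restriction to $\mathbb S^2$ has Schoenberg coefficients $a_n(R)=(2n+1)\int j_n^2f_R$. The function $j_n(r)$ is superexponentially small in $n$ on $[0,R]$. So, for some $c_1>0$,

$$a_n(R)=c\,\nu^{-1-\kappa}\big(1+O(1/\nu)\big)-c_1R\,\nu^{-2-\kappa}+O_R(\nu^{-3-\kappa}),$$

where the first error term does not depend on $R$.

For a sufficiently large $R$, it follows that $a_n(R)\le a_n$ for all but finitely many $n$ of the chosen parity. Each $a_n(R)$ decreases to $0$ as $R\to\infty$, and $a_n>0$. After increasing $R$, we therefore have $0\le a_n-a_n(R)=O(n^{-2-\kappa})$ for all $n$ of that parity.

The field $\frac12(X_R(s)\pm X_R(-s))$, with the sign chosen according to the parity, is harmonizable. Its Schoenberg coefficients are $a_n(R)$ on that parity class and zero on the other. Construct such a field for each parity. The remaining coefficients $a_n-a_n(R)$ satisfy the summability condition in (i), so the corresponding field also has a Gaussian continuation. The sum of independent copies of these three fields is a continuation of $Z$. ∎
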